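# Worst-case error of the Gupal gradient estimate and symmetric conference matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The Gupal estimate approximates a gradient from $2n$ function values on the faces of a cube of side $\Delta$. For functions on $\mathbb R^n$ with $K$-Lipschitz gradient, Hare and Nutini bounded its error by $\frac12(n+3\sqrt n)K\Delta$. We study the smallest constant $C_n$ that can replace $\frac12(n+3\sqrt n)$. For $n\ge2$ we prove
$$\tfrac n2-O(n^{2/5})\le C_n\le\tfrac12\sqrt{n(n-1)}.$$
The upper bound is attained when a symmetric conference matrix of order $n$, $n+1$ or $n+2$ exists. If $n\not\equiv2\pmod4$, it is attained only then. For $n\equiv3\pmod4$ it is missed by at least a fixed amount, so $C_n-n/2$ has no limit. For a uniformly random sample in high dimension, with high probability the worst function has error $(1+o(1))nK\Delta/\sqrt{12}$, and no formula using the same values has a worst-case error of smaller order. For a function fixed before sampling, the root mean square error is at most $\sqrt{n/12}\,K\Delta$, which is attained for even $n$.

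**Keywords** Derivative-free optimization · Gupal estimate · Error bounds · Conference matrices · Minimax problems

## 1 Introduction

We consider the problem of approximating $\nabla f(x)$ from values of a function $f:\mathbb R^n\to\mathbb R$ whose gradient is $K$-Lipschitz. The Gupal estimate uses a cube of side $\Delta$ centered at $x$. For each coordinate $j$, it selects a chord of the cube parallel to the $j$th axis, with endpoints $y^{j-}$ and $y^{j+}$, and sets
$$\gamma_j=\frac{f(y^{j+})-f(y^{j-})}{\Delta}.$$
Our question is how large $|\gamma-\nabla f(x)|$ can be.

Estimates of this kind date back to Gupal in 1977 [8]. In 2010, Kiwiel used them to remove derivatives from the gradient sampling algorithm [11].

In 2013, Hare and Nutini introduced the approximate gradient sampling algorithm (AGS algorithm) for minimizing a finite maximum of smooth functions [9]. Their analysis applies to any approximate gradient with error at most $\bar K\Delta$, and $\bar K$ determines what is guaranteed when the algorithm stops. For the Gupal estimate, and every choice of chords, they proved [9, Theorem 4.8]
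$$|\gamma-\nabla f(x)|\le\tfrac12\left(n+3\sqrt n\right)K\Delta. \tag{1}$$
We know of no later improvement of (1), and of no matching lower bound.

Other approximations have received more attention. Berahas, Cao, Choromanski and Scheinberg compared error bounds for finite differences, linear interpolation, and Gaussian and spherical smoothing [4]. Waldron found sharp bounds for linear interpolation on a simplex [17]. Closest in method to our work, Cao, Wen and Yuan used interpolation inequalities to find sharp bounds for linear extrapolation, and showed that the worst function need not be quadratic [6].

Let $C_n$ be the best constant in (1). It is easy to remove the term $3\sqrt n$, and a short argument gives $C_n\le\frac12\sqrt{n(n-1)}$ for $n\ge2$. Most of this paper concerns whether one can go further, and the answer depends on the arithmetic of $n$. Equality holds if a symmetric conference matrix of order $n$, $n+1$ or $n+2$ exists. For $n\not\equiv2\pmod4$, this condition is also necessary. For example, equality holds in dimensions $16$, $17$ and $18$, but fails in dimensions $20$ and $21$ because $21$ is not a sum of two squares. When the order is $n+1$ or $n+2$, no extremal function is twice differentiable at $x$.

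In all dimensions, $C_n=n/2-O(n^{2/5})$, so the leading term of (1) is optimal. For large $n$, the order $n$ persists for most samples, even if $\gamma$ is replaced by any other formula using the same function values. It drops to $\sqrt n$ when the function is fixed before a uniform sample is drawn.

Section 2 sets up the problem and proves the upper bound. Section 3 analyzes equality and treats the remaining dimensions. Section 4 considers random samples, and Sect. 5 applies the results to the stopping conditions of the AGS algorithm.

## 2 Gupal estimate

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. We write $e_1,\dots,e_n$ for the standard basis and $\mathbf 1$ for the vector of ones. For $K>0$, the class $\mathcal C^{1+}_K$ consists of the differentiable functions on $\mathbb R^n$ whose gradient is $K$-Lipschitz.

### 2.1 Definitions

A **sample** is a tuple $z=(\zeta^1,\dots,\zeta^n)$ of points in $[-\frac12,\frac12]^n$. The points $y^{j\pm}$ are obtained from $x+\Delta\zeta^j$ by replacing its $j$th coordinate with $x_j\pm\Delta/2$. This defines $\gamma$ as in [9, Sect. 4.3]. We set
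$$\Gamma(z)=\sup_{f\in\mathcal C^{1+}_K}\frac{|\gamma-\nabla f(x)|}{K\Delta},\qquad C_n=\sup_z\Gamma(z).$$

To normalize the problem, let $a_j$ be $2\zeta^j$ with its $j$th coordinate replaced by $0$. Let $A=(a_{jk})$ be the matrix with rows $a_j$. Thus $A$ is an arbitrary matrix with zero diagonal and entries in $[-1,1]$. As $f$ ranges over $\mathcal C^{1+}_K$, the function
$$F(y)=\frac4{K\Delta^2}\Big[f\big(x+\tfrac\Delta2y\big)-f(x)-\tfrac\Delta2\langle\nabla f(x),y\rangle\Big]$$
ranges over $\mathcal F=\{F\in\mathcal C^{1+}_1:F(0)=0,\ \nabla F(0)=0\}$. Moreover,
$$\gamma-\nabla f(x)=\frac{K\Delta}2D,\qquad\text{where } D_j=\frac{F(a_j+e_j)-F(a_j-e_j)}2. \tag{2}$$
Hence $\Gamma(z)=\frac12\sup_{F\in\mathcal F}|D|$, independently of $x$, $K$ and $\Delta$. By the Arzelà–Ascoli theorem, the suprema defining $\Gamma(z)$ and $C_n$ are attained.

If $R$ is diagonal with diagonal entries $\pm1$, then replacing $F(y)$ by $F(Ry)$ and each $a_j$ by $Ra_j$ replaces $D$ by $RD$. When studying $C_n$, we may therefore assume that all $D_j\ge0$.

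**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\Gamma(z)$ | Best error constant for the sample $z$ |
| $C_n$ | Best error constant valid for all samples |
| $A$, $a_j$ | Normalized sample matrix and its rows |
| $D$ | Normalized error vector |
| $s_j$ | Length of $a_j$ |
| $s$ | $\sqrt{n-1}$, the largest possible value of $s_j$ |

We use the following interpolation theorem of Wells [18]; see also [12, 16].

**Lemma 2.1** *Consider finitely many triples $(y,g,v)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. There exists $F\in\mathcal C^{1+}_1$ with $F(y)=v$ and $\nabla F(y)=g$ for every triple if and only if every two triples satisfy*
$$\left|v-v'-\tfrac12\langle g+g',y-y'\rangle\right|\le\tfrac14\left(|y-y'|^2-|g-g'|^2\right). \tag{3}$$

For each triple, put $\psi=v-\frac12\langle g,y\rangle$ and $\rho=|y|^2-|g|^2$. Expanding (3) shows that it is equivalent to
$$\langle y+g,\,y'-g'\rangle\le\tfrac12(\rho+\rho')-2(\psi-\psi'), \tag{4}$$
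together with the same inequality with the triples interchanged.

### 2.2 Error bound

We obtain the upper bound by expanding $F$ about a point between the center of the cube and the chord.

**Theorem 2.2** *For every $F\in\mathcal F$ and every $j$, we have $|D_j|\le\max\{s_j,1\}$. Consequently,*
$$C_n\le\tfrac12\sqrt{n(n-1)}. \tag{5}$$

*Proof* For all $y$ and $w$,
$$|F(y)-F(w)-\langle\nabla F(w),y-w\rangle|\le\tfrac12|y-w|^2.$$
Apply this at $y=a_j\pm e_j$, with $w$ a multiple of $a_j$. Since $a_j\perp e_j$, we obtain
$$|D_j-\partial_jF(w)|\le\tfrac12\left(|a_j-w|^2+1\right).$$
If $s_j\le1$, then $w=0$ gives $|D_j|\le1$. If $s_j>1$, then $w_j=(1-1/s_j)a_j$ gives
$$|D_j-\partial_jF(w_j)|\le1. \tag{6}$$
As $|\nabla F(w_j)|\le|w_j|=s_j-1$, it follows that $|D_j|\le s_j$. In both cases $|D_j|\le s$, so $|D|\le s\sqrt n$. □

If $D_j$ is close to $s_j$, then $\nabla F(w_j)$ is almost determined. The next lemma records the resulting restriction on two different chords.

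**Lemma 2.3** *Let $F\in\mathcal F$. For each $j$ with $D_j>1$, define*
$$t_j=1-\frac1{s_j},\qquad u_j=\frac{\nabla F(t_ja_j)}{t_j},\qquad\eta_j=\frac{2s_j(s_j-D_j)}{t_j}.$$
*Then $|u_j-s_je_j|^2\le\eta_j$. Any two such indices satisfy*
$$t_jt_k\langle a_j+u_j,\,a_k-u_k\rangle\le\eta_j+\eta_k. \tag{7}$$

*Proof* By Theorem 2.2, $s_j\ge D_j>1$. The Lipschitz condition gives $|u_j|\le s_j$, and (6) gives $\langle u_j,e_j\rangle\ge s_j-(s_j-D_j)/t_j$. Therefore both $|u_j-s_je_j|^2$ and $s_j^2-|u_j|^2$ are at most
$$2s_j\left(s_j-\langle u_j,e_j\rangle\right)\le\eta_j.$$

The triple of $F$ at $t_ja_j$ thus has $\rho=t_j^2(s_j^2-|u_j|^2)\le\eta_j$. Comparing it with $(0,0,0)$ in (3) gives $|\psi|\le\rho/4$. For the triples at $t_ja_j$ and $t_ka_k$, the right side of (4) is therefore at most $\rho+\rho'\le\eta_j+\eta_k$. □

## 3 Sharpness of the error bound

A **sign matrix** will mean a square matrix with zero diagonal and all other entries $\pm1$. A **symmetric conference matrix** of order $m\ge2$ is a symmetric $m\times m$ sign matrix with pairwise orthogonal rows.

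We use two classical facts.

- If a symmetric conference matrix of order $m$ exists, then $m\equiv2\pmod4$ and $m-1$ is a sum of two squares [3, 13].
- One exists whenever $m-1$ is a prime power congruent to $1$ modulo $4$ [14], and also for $m=2$.

### 3.1 Criterion for equality

We first reduce equality in (5) to a finite problem.

**Theorem 3.1** *Equality holds in (5) if and only if there is an $n\times n$ sign matrix $A$ whose rows satisfy*
$$\langle a_j,a_k\rangle\le-\sqrt{n-1}\,|a_{jk}-a_{kj}|\qquad\text{for all }j\ne k. \tag{8}$$

*Proof* For a sign matrix, put $p_j=a_j+se_j$ and $q_j=a_j-se_j$. Then
$$\langle p_j,q_j\rangle=0,\qquad\langle p_j,q_k\rangle=\langle a_j,a_k\rangle+s(a_{kj}-a_{jk})\quad(j\ne k). \tag{9}$$
So (8) says exactly that $\langle p_j,q_k\rangle\le0$ for all $j$ and $k$.

Suppose that (8) holds. Let $\mathcal K$ be the convex cone generated by $p_1,\dots,p_n$, let $\Pi$ be the projection onto $\mathcal K$, and define
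$$F(y)=\tfrac12|y|^2-\operatorname{dist}(y|\mathcal K)^2. \tag{10}$$
Its gradient is $2\Pi y-y$. This reflection is nonexpansive because $\Pi$ is firmly nonexpansive [2, Chap. 4]. Hence $F\in\mathcal F$.

For $\sigma=\pm1$, we have
$$a_j+\sigma e_j=\tfrac12(1+\sigma/s)\,p_j+\tfrac12(1-\sigma/s)\,q_j.$$
The first summand lies in $\mathcal K$, the second lies in the polar cone of $\mathcal K$, and they are orthogonal. The first is therefore $\Pi(a_j+\sigma e_j)$. Since $|q_j|^2=2s^2$,
$$F(a_j+\sigma e_j)=\tfrac12(s^2+1)-\tfrac12(s-\sigma)^2=\sigma s. \tag{11}$$
Thus $D=s\mathbf 1$, and equality holds in (5).

Conversely, suppose that equality holds. If $n=2$, the matrix with $a_{12}=a_{21}=1$ satisfies (8). If $n\ge3$, take $A$ and $F$ attaining $C_n$, with all $D_j\ge0$. Theorem 2.2 forces $D_j=s_j=s>1$ for every $j$, so $A$ is a sign matrix. In Lemma 2.3 we then have $\eta_j=0$ and $u_j=se_j$. Now (7) gives $\langle p_j,q_k\rangle\le0$. □

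### 3.2 Conference matrices

Condition (8) does not ask for symmetry or orthogonality. In three of the four residue classes, however, parity forces $A$ to be a principal submatrix of a symmetric conference matrix. The counting below is the averaging argument familiar from the Plotkin bound for codes. Related completion results, under spectral hypotheses, appear in [7].

For a sign matrix, let $\chi_j=\prod_{l\ne j}a_{jl}$. Outside columns $j$ and $k$, rows $j$ and $k$ disagree in $(n-2-\langle a_j,a_k\rangle)/2$ places. Hence
$$\chi_j\chi_k\,a_{jk}a_{kj}=(-1)^{(n-2-\langle a_j,a_k\rangle)/2}\qquad(j\ne k). \tag{12}$$

**Theorem 3.2** *Let $n\ge2$.*

1. *If a symmetric conference matrix of order $n$, $n+1$ or $n+2$ exists, then $C_n=\frac12\sqrt{n(n-1)}$.*
2. *If $n\not\equiv2\pmod4$, then the converse holds.*
3. *The error $\frac12\sqrt{n(n-1)}\,K\Delta$ is attained by a function in $\mathcal C^{1+}_K$ that is twice differentiable at $x$ if and only if a symmetric conference matrix of order $n$ exists.*

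*Proof* 1. A symmetric conference matrix of order $n$ itself satisfies (8). For a matrix $(c_{jk})$ of order $n+1$ or $n+2$, negate matching rows and columns so that the first row is $(0,1,\dots,1)$. Then delete the first one or two rows and columns. The resulting matrix is symmetric. Its distinct rows have inner products $-1$ in the first case and $-1-c_{j2}c_{k2}\le0$ in the second. Thus (8) holds, and Theorem 3.1 applies.

2\. Let $A$ be a sign matrix satisfying (8), and write $m_{jk}=\langle a_j,a_k\rangle$. We have $n\ge3$, so $a_{jk}\ne a_{kj}$ implies $m_{jk}<-2$. Summing over ordered pairs,
$$|A^\top\mathbf 1|^2=n(n-1)+\sum_{j\ne k}m_{jk}. \tag{13}$$

*Case 1: $n$ is odd.* Each $m_{jk}$ is odd, so $m_{jk}\le-1$. By (13), all $m_{jk}=-1$ and $A^\top\mathbf 1=0$. In particular, $A$ is symmetric. Therefore
$$\begin{bmatrix}0&\mathbf 1^\top\\ \mathbf 1&A\end{bmatrix}$$
is a symmetric conference matrix of order $n+1$.

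*Case 2: $n\equiv0\pmod4$.* If $a_{jk}=a_{kj}$ and $\chi_j=\chi_k$, then (12) gives $m_{jk}\equiv2\pmod4$, so $m_{jk}\le-2$. It follows that every pair satisfies
$$m_{jk}\le-1-\chi_j\chi_k,$$
with strict inequality when $a_{jk}\ne a_{kj}$. Substituting in (13) gives
$$|A^\top\mathbf 1|^2\le n-\langle\chi,\mathbf 1\rangle^2.$$
Each column sum of $A$ is odd, so the left side is at least $n$. Equality must hold throughout. Thus $A$ is symmetric, its row sums are $\pm1$, and
$$\langle\chi,\mathbf 1\rangle=0,\qquad A^2=(n+1)I-\mathbf 1\mathbf 1^\top-\chi\chi^\top.$$

A row with sum $1$ has $(n-2)/2$ negative entries, an odd number. A row with sum $-1$ has $n/2$ negative entries, an even number. Hence $A\mathbf 1=-\chi$, and so $A\chi=-A^2\mathbf 1=-\mathbf 1$. These identities show that
$$\begin{bmatrix}0&1&\mathbf 1^\top\\1&0&\chi^\top\\ \mathbf 1&\chi&A\end{bmatrix}$$
is a symmetric conference matrix of order $n+2$.

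3\. If $A$ is a symmetric conference matrix of order $n$, then $F(y)=\langle y,Ay\rangle/(2s)$ belongs to $\mathcal F$ and gives $D=s\mathbf 1$.

For the converse we may assume $n\ge3$. Let $F$ be extremal, with all $D_j\ge0$ and with Hessian $H$ at $0$. As in Theorem 3.1, $A$ is a sign matrix and $\nabla F(ta_j)=tse_j$ for $t=1-1/s$. A nonexpansive map that preserves the distance between two points is affine on the segment joining them. Hence $Ha_j=se_j$.

Since $H$ is symmetric, $\langle He_j,a_j\rangle=s=|a_j|$. As $\|H\|\le1$, this forces $He_j=a_j/s$. Thus $A=sH$ is symmetric and $A^2=s^2I$. □

**Table 2** Consequences of Theorem 3.2 for $2\le n\le30$

| Status of (5) | Dimensions |
|---|---|
| Equality, attained by a quadratic | 2, 6, 10, 14, 18, 26, 30 |
| Equality, with no extremal function twice differentiable at $x$ | 4, 5, 8, 9, 12, 13, 16, 17, 24, 25, 28, 29 |
| Strict inequality | 3, 7, 11, 15, 19, 20, 21, 23, 27 |
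| Not decided by the theorem | 22 |

When the order is $n+1$, changing the formula for $\gamma$ cannot improve the constant.

**Corollary 3.3** *Suppose that a symmetric conference matrix of order $n+1$ exists. Then there is a sample for which every rule that estimates $\nabla f(x)$ from $f(x)$ and the values $f(y^{j\pm})$ has error at least $\frac12\sqrt{n(n-1)}\,K\Delta$ on some $f\in\mathcal C^{1+}_K$.*

*Proof* The matrix constructed in Theorem 3.2(1) satisfies $A\mathbf 1=0$, by orthogonality to the deleted row. Let $F$ be given by (10). By (11), the function $\phi(y)=F(y)-s\langle\mathbf 1,y\rangle$ vanishes at $0$ and at all points $a_j\pm e_j$. Also $|\nabla\phi(0)|=s\sqrt n$. Any rule returns the same vector for $\phi$ and $-\phi$, so it errs by at least $s\sqrt n$ on one of them. Returning to the original variables multiplies gradients by $K\Delta/2$. □

### 3.3 Remaining dimensions

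By Theorem 3.2, inequality (5) is strict for $n\equiv3\pmod4$. We now show that the gap does not close as $n$ grows.

**Theorem 3.4** *There exists $c>0$ such that*
$$C_n\le\tfrac12\sqrt{n(n-1)}-c\qquad\text{for all }n\equiv3\pmod4.$$
*The sequence $C_n-n/2$ has upper limit $-1/4$ and does not converge.*

*Proof* Suppose that no such $c$ exists. The gap is positive in each of these dimensions, so it tends to $0$ along a sequence $n\to\infty$ with $n\equiv3\pmod4$. Take $A$ and $F$ attaining $C_n$, with all $D_j\ge0$. Then
$$\sum_j(s^2-D_j^2)=o(n),$$
and all terms are nonnegative. Hence there is a set $J$ of $n-o(n)$ indices with $\max_{j\in J}(s^2-D_j^2)=o(1)$. All estimates below are uniform over distinct $j,k\in J$.

We first round the rows. We have $D_j\le s_j\le s$, so in Lemma 2.3, $t_j\to1$ and $\eta_j=o(1)$. Thus
$$u_j=s_je_j+h_j,\qquad|h_j|=o(1).$$
Let $B$ be a sign matrix obtained by rounding each off-diagonal entry of $A$ to a nearest sign. Its rows $b_j$ satisfy
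$$\|a_j-b_j\|_1\le\sum_{l\ne j}(1-a_{jl}^2)=s^2-s_j^2=o(1).$$
The odd integers $m_{jk}=\langle b_j,b_k\rangle$ therefore satisfy $m_{jk}=\langle a_j,a_k\rangle+o(1)$.

Next we show that almost all $m_{jk}$ equal $-1$. Adding (7) to the same inequality with $j$ and $k$ interchanged gives
$$m_{jk}\le\langle u_j,u_k\rangle+o(1)\le s\left(|h_{jk}|+|h_{kj}|\right)+o(1),$$
where $h_{jk}$ is the $k$th coordinate of $h_j$. Now $\sum_ks|h_{jk}|\le s\sqrt n\,|h_j|=o(n)$. Write $t_+=\max\{t,0\}$, and note that $(m+1)_+\le2m_+$ for every odd integer $m$. Summing over ordered pairs in $J$, we get
$$\sum(m_{jk}+1)_+=o(n^2).$$
On the other hand,
$$\sum(m_{jk}+1)=\Big|\sum_{j\in J}b_j\Big|^2-|J|(n-|J|)\ge-o(n^2).$$
Together these give $\sum|m_{jk}+1|=o(n^2)$. So $m_{jk}=-1$ for $n^2-o(n^2)$ ordered pairs.

For such a pair,
$$\langle a_j,a_k\rangle=O(1),\qquad\langle u_j,u_k\rangle=o(s),\qquad\langle u_j,a_k\rangle=s\,b_{kj}+o(s).$$
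Dividing (7) by $s$ gives $b_{kj}-b_{jk}\le o(1)$. Interchanging $j$ and $k$, we conclude that $b_{jk}=b_{kj}$ once $n$ is large. Applied to $B$, identity (12) now gives
$$\chi_j\chi_k=(-1)^{(n-1)/2}=-1.$$
But at most $n^2/2$ ordered pairs can have $\chi_j\ne\chi_k$. This contradiction proves the first statement.

The second statement follows because $\frac12\sqrt{n(n-1)}=\frac n2-\frac14+o(1)$, and equality holds in (5) for infinitely many $n$. □

To bound $C_n$ from below in every dimension, we allow (8) to hold only approximately.

**Lemma 3.5** *Let $n\ge6$ and $0\le\kappa\le n/8$. Suppose that a symmetric $n\times n$ sign matrix satisfies $\langle a_j,a_k\rangle\le\kappa$ for all $j\ne k$. Then $C_n\ge\frac12\sqrt{n(n-1)}-4\kappa$.*

*Proof* With each point $y=a_j+\sigma e_j$, where $\sigma=\pm1$, associate $g=se_j+\sigma a_j/s$. Then $|g|^2=|y|^2=n$ and $\frac12\langle g,y\rangle=\sigma s$. With $p_j$ and $q_j$ as in (9),
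$$y+g=(1+\sigma/s)p_j,\qquad y-g=(1-\sigma/s)q_j.$$

Put $\theta=\sqrt{1-8\kappa/n}$. We interpolate the triples $(y,\theta g,\theta\sigma s)$, which have $\psi=0$ and $\rho=(1-\theta^2)n$, together with $(0,0,0)$. Pairs involving the origin satisfy (4). For the other pairs we need
$$\langle y+\theta g,\,y'-\theta g'\rangle\le(1-\theta^2)n. \tag{14}$$
The left side is at most $M+(1-\theta^2)\langle g,g'\rangle$, where
$$\begin{aligned}M&=\langle y,y'\rangle-\langle g,g'\rangle+|\langle g,y'\rangle-\langle g',y\rangle|\\&=\max\{\langle y+g,y'-g'\rangle,\ \langle y'+g',y-g\rangle\}.\end{aligned}$$

If $y$ and $y'$ belong to the same chord, then $M=0$ by (9), and $\langle g,g'\rangle\le n$. So (14) holds. If they belong to different chords, then $M\le4\kappa$ by (9), and direct expansion gives $\langle g,g'\rangle\le3\le n/2$. Since $4\kappa=(1-\theta^2)n/2$, (14) holds again.

Lemma 2.1 now provides $F\in\mathcal F$ with $D=\theta s\mathbf 1$. The result follows from $\theta\ge1-8\kappa/n$. □

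**Theorem 3.6** *As $n\to\infty$, we have $C_n\ge n/2-O(n^{2/5})$.*

*Proof* For all large $t$, the interval $[t-t^{0.525},t]$ contains a prime [1]. So for large $n$ there is an odd prime $p$ with $\sqrt n\le p\le\sqrt n+O(n^{0.2625})$. Since $p^2\equiv1\pmod4$, there is a symmetric conference matrix $(c_{jk})$ of order $p^2+1=n+r$, where $1\le r=O(n^{0.7625})$.

Choose a set $T$ of $r$ indices uniformly at random. For $j\ne k$, the numbers $c_{jl}c_{kl}$ lie in $[-1,1]$ and sum to zero over $l$. Hoeffding's inequality for sampling without replacement [10] gives
$$\mathbb P\Big(\Big|\sum_{l\in T}c_{jl}c_{kl}\Big|>\kappa\Big)\le2e^{-\kappa^2/(2r)}.$$
Take $\kappa=\sqrt{6r\ln(n+r)}=O(n^{2/5})$. By a union bound, some $T$ makes all these sums at most $\kappa$ in absolute value. Deleting the rows and columns in $T$ leaves a matrix to which Lemma 3.5 applies. □

*Remark 3.7* For convex functions the best constant is exactly $C_n/2$. Indeed, $f$ is convex and in $\mathcal C^{1+}_K$ if and only if $f-\frac K4|\cdot|^2\in\mathcal C^{1+}_{K/2}$, by the Baillon–Haddad theorem [2, Chap. 18]. The Gupal estimate is linear in $f$ and exact for $|\cdot|^2$.

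## 4 Random samples

In [9], the points $\zeta^1,\dots,\zeta^n$ are drawn independently and uniformly from $[-\frac12,\frac12]^n$. We call such a sample **uniform**. The size of the error then depends on whether the function is chosen before or after the sample.

### 4.1 Worst function for a typical sample

A typical sample is far from satisfying (8), but its chords are well separated. This is enough to prescribe their difference quotients independently.

**Lemma 4.1** *Suppose that $|a_j\pm e_j|^2\ge\beta$ for all $j$, and that endpoints of different chords have squared distance at least $2\beta$. Let $\xi\in\{\pm1\}^n$, $\lambda\ge0$ and $|c_j|\le c$, where*
$$\lambda^2+8\lambda+4c\le\beta.$$
*Then there exists $F\in\mathcal F$ with $F(a_j+\sigma e_j)=c_j+\sigma\lambda\xi_j$ for all $j$ and $\sigma=\pm1$.*

*Proof* Prescribe these values, the gradient $\lambda\xi_je_j$ at both points $a_j\pm e_j$, and the triple $(0,0,0)$. We check (3).

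- For the endpoints of one chord, the left side is $0$ and the right side is $1$.
- For an endpoint and the origin, the left side is at most $c+\lambda/2$ and the right side is at least $(\beta-\lambda^2)/4$.
- For endpoints of different chords, the left side is at most $2c+4\lambda$, since both points lie in $[-1,1]^n$. The right side is at least $(\beta-\lambda^2)/2$.

In each case (3) holds, so Lemma 2.1 applies. □

**Theorem 4.2** *For all sufficiently large $n$, a uniform sample $z$ has both of the following properties with probability at least $1-1/n$.*

1. *$\Gamma(z)=n/\sqrt{12}+O(\sqrt{n\ln n})$, with an absolute implied constant.*
2. *Every rule that estimates $\nabla f(x)$ from $f(x)$ and the values $f(y^{j\pm})$ has error at least $nK\Delta/200$ on some $f\in\mathcal C^{1+}_K$.*

*Proof* The off-diagonal entries of $A$ are independent and uniform on $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
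$$s_j^2=\tfrac n3+O(\sqrt{n\ln n}),\qquad\sum_{l\ne j,k}(a_{jl}-a_{kl})^2=\tfrac{2n}3+O(\sqrt{n\ln n})$$
for all $j\ne k$. On this event, Lemma 4.1 applies with $\beta=n/3-O(\sqrt{n\ln n})$.

1\. Theorem 2.2 gives $\Gamma(z)\le\frac12\sqrt n\max_js_j$. Lemma 4.1, with $c=0$ and $\lambda=\sqrt\beta-4$, gives $\Gamma(z)\ge\frac12\sqrt n(\sqrt\beta-4)$. Both bounds have the stated form.

2\. Spencer's theorem [15] states that, for large $n$, every $n\times n$ matrix $A$ with entries in $[-1,1]$ admits $\xi\in\{\pm1\}^n$ with $\|A\xi\|_\infty\le6\sqrt n$. Take this $\xi$, and set
$$\lambda=\sqrt n/100,\qquad c_j=\lambda\langle\xi,a_j\rangle,\qquad c=0.06\,n.$$
The hypothesis of Lemma 4.1 holds for large $n$. For the resulting $F$, the function $\phi(y)=F(y)-\lambda\langle\xi,y\rangle$ vanishes at $0$ and at all points $a_j\pm e_j$. Since $|\nabla\phi(0)|=n/100$, we conclude as in Corollary 3.3. □

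### 4.2 Fixed function

The functions in Theorem 4.2 depend on $z$. For a function fixed in advance, standard averaging and concentration arguments save a factor of $\sqrt n$.

**Theorem 4.3** *Fix $f\in\mathcal C^{1+}_K$, $x$ and $\Delta$, and let $z$ be uniform. Then*
$$\mathbb E|\gamma-\nabla f(x)|^2\le\frac n{12}K^2\Delta^2,$$
*and for even $n$ equality is attained by some $f$. Moreover, for all $t\ge0$,*
$$\mathbb P\left(|\gamma-\nabla f(x)|>\big(\sqrt{n/12}+t\big)K\Delta\right)\le e^{-\pi t^2}.$$

*Proof* Let $\zeta^j[\tau]$ be $\zeta^j$ with its $j$th coordinate replaced by $\tau$. Then
$$\gamma_j=\int_{-1/2}^{1/2}\partial_jf\big(x+\Delta\zeta^j[\tau]\big)\,d\tau. \tag{15}$$
Let $\zeta$ be uniform on $[-\frac12,\frac12]^n$. Applying Jensen's inequality in each coordinate and summing,
$$\mathbb E|\gamma-\nabla f(x)|^2\le\mathbb E|\nabla f(x+\Delta\zeta)-\nabla f(x)|^2\le K^2\Delta^2\,\mathbb E|\zeta|^2=\frac n{12}K^2\Delta^2.$$
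For even $n$, take $f(y)=K\sum_{i=1}^{n/2}y_{2i-1}y_{2i}$. Each coordinate of the error is then uniform on $[-K\Delta/2,K\Delta/2]$, which gives equality.

By (15), the map $z\mapsto|\gamma-\nabla f(x)|/(K\Delta)$ is $1$-Lipschitz on $[-\frac12,\frac12]^{n^2}$. Its mean is at most $\sqrt{n/12}$. A uniform sample is the image of a standard Gaussian vector under the coordinatewise map $\Phi-\frac12$, where $\Phi$ is the normal distribution function. This map is $(2\pi)^{-1/2}$-Lipschitz. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ [5, Theorem 5.6]. Taking $L=(2\pi)^{-1/2}$ completes the proof. □

## 5 Stopping conditions

We return to the finite minimax problem, with $f=\max\{f_1,\dots,f_N\}$. At an iterate $x^k$, the Gupal version of the AGS algorithm estimates the gradient of each active $f_i$ using $\Delta=\Delta^k$. It takes $-d^k$ to be the point of least norm in the convex hull of these estimates. It stops when
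$$\Delta^k\le\mu^k|d^k|\quad\text{and}\quad|d^k|<\varepsilon_{tol},$$
where $0<\mu^k\le\mu^0$. If the estimates at that iteration have error at most $\bar K\Delta^k$, then the proof of [9, Theorem 2.9] gives
$$\operatorname{dist}\big(0|\partial f(x^k)\big)<(1+\bar K\mu^0)\varepsilon_{tol}, \tag{16}$$
where $\partial f$ is the Clarke subdifferential.

**Corollary 5.1** *Suppose that each $f_i\in\mathcal C^{1+}_K$.*

1. *Inequality (16) holds at termination with $\bar K=C_nK$. No factor smaller than $1+C_nK\mu^0$ is valid for all such problems, samples and initial radii, even when $N=1$.*
2. *Let $0<\delta<1$, and suppose that fresh uniform samples are drawn at each iteration. With probability at least $1-\delta$, if the algorithm terminates at any iteration $k\ge0$, then (16) holds with*
$$\bar K=K\left(\sqrt{\frac n{12}}+\sqrt{\frac1\pi\ln\frac{N(k+1)(k+2)}\delta}\right).$$

*Proof* 1. The first claim follows from the definition of $C_n$. For the second, let $0<\varepsilon<\varepsilon_{tol}$ and $\Delta^0=\mu^0\varepsilon$. Choose a function and a sample attaining $C_n$ at $x^0$, so that
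$$\nabla f(x^0)-\gamma=C_nK\Delta^0u$$
for a unit vector $u$. Adding a linear function to $f$ does not change this error, so we may arrange that $\gamma=\varepsilon u$. The algorithm then stops at once, with $|\nabla f(x^0)|=(1+C_nK\mu^0)\varepsilon$. Let $\varepsilon\uparrow\varepsilon_{tol}$.

2\. Condition on the history before iteration $k$. By Theorem 4.3, each of the at most $N$ estimates has error above $\bar K\Delta^k$ with probability at most $\delta/(N(k+1)(k+2))$. These probabilities sum to at most $\delta$ over all estimates and iterations. □

## 6 Conclusion

The error bound of Hare and Nutini has the correct leading term. Its constant can be lowered to $\frac12\sqrt{n(n-1)}$ for $n\ge2$, and in infinitely many dimensions no further. In high dimension, a bound that holds for all functions at once must have order $n$ for most samples, whichever formula is applied to the sampled values. For a fixed function and a uniform sample, the bound has order $\sqrt n$, and this improvement carries over to the stopping test with high probability.

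Two questions remain. For $n\equiv2\pmod4$, we do not know whether (8) can have a solution when no symmetric conference matrix of order $n$ exists; the first case is $n=22$. When (5) is strict, we have not determined $C_n$ exactly. The gap is $O(n^{2/5})$, and it is bounded away from zero for $n\equiv3\pmod4$. By Lemma 3.5, it would be bounded if symmetric sign matrices of every order existed with the inner products of distinct rows bounded above by one constant.

## References

1. Baker, R.C., Harman, G., Pintz, J.: The difference between consecutive primes, II. Proc. Lond. Math. Soc. **83**, 532–562 (2001)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
3. Belevitch, V.: Theory of 2n-terminal networks with applications to conference telephony. Electr. Commun. **27**, 231–244 (1950)
4. Berahas, A.S., Cao, L., Choromanski, K., Scheinberg, K.: A theoretical and empirical comparison of gradient approximations in derivative-free optimization. Found. Comput. Math. **22**, 507–560 (2022)
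5. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
6. Cao, L., Wen, Z., Yuan, Y.: Some sharp error bounds for multivariate linear interpolation and extrapolation. arXiv preprint (2022)
7. Greaves, G., Suda, S.: Symmetric and skew-symmetric {0, ±1}-matrices with large determinants. J. Comb. Des. **25**, 507–522 (2017)
8. Gupal, A.M.: A method for the minimization of almost differentiable functions. Kibernetika **1**, 114–116 (1977)
9. Hare, W., Nutini, J.: A derivative-free approximate gradient sampling algorithm for finite minimax problems. Comput. Optim. Appl. **56**, 1–38 (2013)
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
11. Kiwiel, K.C.: A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization. SIAM J. Optim. **20**, 1983–1994 (2010)
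12. Le Gruyer, E.: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. **19**, 1101–1118 (2009)
13. van Lint, J.H., Seidel, J.J.: Equilateral point sets in elliptic geometry. Indag. Math. **28**, 335–348 (1966)
14. Paley, R.E.A.C.: On orthogonal matrices. J. Math. Phys. **12**, 311–320 (1933)
15. Spencer, J.: Six standard deviations suffice. Trans. Am. Math. Soc. **289**, 679–706 (1985)
16. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. **27**, 1283–1313 (2017)
17. Waldron, S.: The error in linear interpolation at the vertices of a simplex. SIAM J. Numer. Anal. **35**, 1191–1200 (1998)
18. Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differ. Geom. **8**, 135–152 (1973)
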